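# Indivisible objects in an anisotropic Inf-Convolution BV type model.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the spatial-temporal infimal convolution of two total variations, with constant weights, can tear a single convex object between its two components. For a convex body of space-time, tearing lowers the regularizer by at most a factor two, whatever the weights and the dimension. There is no gain in one space dimension. In higher dimensions the factor two is sharp, and ellipsoids are the only convex bodies none of whose affine images is ever torn. A planar convex shape translating above or below an explicit critical speed is assigned to a single component, up to a cost independent of the duration. This can fail for three-dimensional shapes. The results hold in the whole space, and in bounded domains for objects far enough from the boundary. The proofs rest on a connection with Bang's plank problem.

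**Key words.** Infimal Convolution Total Variation, Spatio-temporal Decomposition, Plank Problem, Characterization of Ellipsoids

**AMS subject classifications.** 49Q20, 52A40, 68U10

## 1. Introduction.

In this paper, we study how an infimal convolution regularizer decomposes an image sequence $u=u(t,x)$, $x\in\mathbb R^d$. For positive constant weights $\boldsymbol\lambda=(\lambda_1,\lambda_2)$, set

$$F_{\boldsymbol\lambda}(u)=\lambda_1\Phi(u)+\lambda_2\Psi(u),\qquad \Phi(u)=\int \mathrm{TV}_x(u)(t)\,dt,\qquad \Psi(u)=\int \mathrm{TV}_t(u)(x)\,dx. \tag{1.1}$$

Bergounioux and Papoutsellis [7] regularize dynamic inverse problems with

$$F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}(u)=\inf_{u=u_1+u_2}F_{\boldsymbol\lambda}(u_1)+F_{\boldsymbol\mu}(u_2). \tag{1.2}$$

When $\lambda_1>\mu_1$ and $\lambda_2<\mu_2$, fast content is expected to go to $u_1$ and slow content to $u_2$.

Infimal convolutions of total variations go back to Chambolle and Lions [9]. Holler and Kunisch [12] adapted them to videos, and we refer to [14] for dynamic MRI and to [6] for the choice of the weights. The analysis in [7, 12] gives well-posedness and the equivalence of the regularizer with the total variation, with constants that depend on the weights. It does not identify the optimal decomposition. To our knowledge this has not been done even for one moving disc.

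That example already contains a conflict. A piece of edge with normal speed $s$ costs $\lambda_1+\lambda_2s$ in the first component and $\mu_1+\mu_2s$ in the second. The front of a fast disc therefore prefers $u_1$, while its sides, where $s=0$, prefer $u_2$. The model may resolve the conflict by cutting the object. This creates an edge which is present in both components and absent from the sequence. We ask:

*Can the infimal convolution tear a convex object apart, and how much can it gain by doing so?*

Without convexity the gain is unbounded. Take $\boldsymbol\lambda=(\kappa,1)$ and $\boldsymbol\mu=(1,\kappa)$. The disjoint union of a brief flash with $(\Phi,\Psi)\approx(0,1)$ and a thin static object with $(\Phi,\Psi)\approx(1,0)$ costs about $\kappa+1$ in either component, and about $2$ once it is split.

For a convex body $E\subset\mathbb R^{1+d}$ we prove that

$$\left(\frac1{F_{\boldsymbol\lambda}(\chi_E)}+\frac1{F_{\boldsymbol\mu}(\chi_E)}\right)^{-1}\le F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}(\chi_E)\le\min\{F_{\boldsymbol\lambda}(\chi_E),F_{\boldsymbol\mu}(\chi_E)\}. \tag{1.3}$$

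The upper bound is an equality if $d=1$ or if $E$ is an ellipsoid. If $d\ge2$, the lower bound is sharp, and equality in the upper bound for all weights and all affine images of $E$ characterizes ellipsoids.

We also treat a convex shape $A\subset\mathbb R^2$ in uniform translation. Apart from a remainder whose cost does not grow with the duration, it goes to $u_1$ if its speed exceeds

$$c^*=\frac{\lambda_1-\mu_1}{\mu_2-\lambda_2}\cdot\frac{P(A)}{2\,w(A)}, \tag{1.4}$$

and to $u_2$ if its speed is below $c^*$. Here $P(A)$ is the perimeter and $w(A)$ is the width across the direction of motion. For a disc and the weights above, $c^*=\pi/2$ for every $\kappa>1$. In dimension $d\ge3$, a translating convex body can be torn during its whole life. All these statements are proved in the whole space and transferred to bounded domains when the object is far enough from the boundary.

The closest earlier results belong to convex geometry. Bang [4] asked whether planks covering a convex body must have relative widths of sum at least $1$. He also considered coverings by cylinders, and covered a tetrahedron by two of them with half the expected base area. Gardner [11] treated planks in two directions by constructing a measure with uniform projections. For cylinders in $\mathbb R^n$ with any number of directions, Bezdek and Litvak [8] proved that the relative base volumes sum to at least $1/n$, and to at least $1$ for ellipsoids.

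We observe that (1.2) is a signed and averaged form of these covering problems, and that only two directions matter. We then combine Gardner's measure with Ball's form of Busemann's inequality [3] to obtain a sharp bound that does not depend on the dimension. Our extremal example is a flattened version of Bang's tetrahedron.

**Outline of the paper:** Section 2 fixes the notation and recalls the geometric tools. In Section 3 we reduce (1.2) to a cutting problem and deal with bounded domains. Section 4 is devoted to (1.3) and its sharpness. In Section 5 we examine moving objects, static objects, ellipsoids and scenes with several objects.

## 2. Preliminaries.

We use the standard theory of BV functions [2]. A *convex body* is a compact convex set with nonempty interior. We write $\pi_e$ for the orthogonal projection onto $e^\perp$, and $|\cdot|$ for Lebesgue measure in the relevant dimension, a point having measure $1$ in dimension zero.

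For $u\in\mathrm{BV}(\mathbb R^n)$ and $e\in\mathbb R^n$, let

$$V_e(u)=|D_eu|(\mathbb R^n).$$

This is a seminorm in $u$ and in $e$. For a unit vector $e$, it is the integral over $e^\perp$ of the variations of $u$ on the lines parallel to $e$. In particular $V_e(\chi_K)=2|\pi_eK|$ for a convex body $K$.

**Definition 2.1.** *A Crofton functional is a functional $F(u)=\int_{\mathcal S^{n-1}}V_e(u)\,d\sigma(e)$, where $\sigma$ is a nonzero finite positive measure. Given a convex body $K$, the relative cost of $u$ is $F(u)/F(\chi_K)$.*

The Euclidean norm of $p$ is a constant multiple of the spherical mean of $|e\cdot p|$. Hence $\Phi$, $\Psi$ and $F_{\boldsymbol\lambda}$ are Crofton functionals on $\mathbb R^N$, $N=1+d$. So are the first order functionals of [12], whose norms are linear images of the Euclidean one. Every Crofton functional satisfies the coarea formula, and

$$\frac{F(u)}{F(\chi_K)}\ \ge\ \min_{|e|=1}\frac{V_e(u)}{V_e(\chi_K)}, \tag{2.1}$$

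because the left-hand side is a weighted mean of the quotients on the right.

The first tool is due to Gardner [11]. We include a short construction.

**Theorem 2.1 (Gardner).** *Let $C$ be a planar convex body and let $e_1,e_2$ be independent directions. There is a probability measure $\nu$ on $C$ whose image under $\pi_{e_i}$ is the uniform probability measure on $\pi_{e_i}C$, for $i=1,2$.*

*Proof.* After an affine map, the directions are the coordinate axes, $C\subset[0,1]^2$, and $C$ contains points $(0,a_0)$, $(1,a_1)$, $(b_0,0)$, $(b_1,1)$. We construct $\nu$ on their convex hull. By weak compactness we may assume that $a_i,b_i\in(0,1)$. Let $\ell(s)=\log\frac{s}{1-s}$. Up to a symmetry of the square,

$$\ell(b_1)-\ell(b_0)\ge|\ell(a_1)-\ell(a_0)|. \tag{2.2}$$

We join $(b_0,0)$ to $(b_1,1)$ by three paths:

- the broken line through $(0,a_0)$, with density $p$ with respect to the second coordinate;
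- the broken line through $(1,a_1)$, with density $1$ with respect to the second coordinate;
- the straight segment, with mass $\varepsilon(b_1-b_0)$ spread uniformly.

The second marginal is constant. The first is piecewise constant, and it has no jump at $b_0$ or $b_1$ provided that

$$\varepsilon=\frac{a_0p}{b_0}-\frac{a_1}{1-b_0}=\frac{1-a_1}{1-b_1}-\frac{(1-a_0)p}{b_1}.$$

The first expression increases with $p$ and vanishes at $p_0=\frac{a_1b_0}{a_0(1-b_0)}$. The second decreases and vanishes at $p_1=\frac{(1-a_1)b_1}{(1-a_0)(1-b_1)}$. By (2.2), $p_0\le p_1$. The two expressions therefore agree at some $p\in[p_0,p_1]$, with $\varepsilon\ge0$. It remains to normalize the mass. □

We use the next two classical results without proof.

**Theorem 2.2.** *(a) (Ball [3]) If $G:\mathbb R^2\to[0,\infty)$ is even and log-concave, with $0<\int G<\infty$, then $\xi\mapsto\big(\int_0^\infty G(s\xi)\,ds\big)^{-1}$ defines a norm.*

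*(b) (Blaschke, Marchaud; see [13, 15]) Let $K\subset\mathbb R^n$, $n\ge3$, be a convex body. Suppose that for every direction $e$ there is an affine hyperplane, not parallel to $e$, such that the projection onto it along $e$ maps $K$ into $K$. Then $K$ is an ellipsoid.*

## 3. The decomposition problem.

Unless a domain is specified, the functionals act on $\mathrm{BV}(\mathbb R^N)$. A *decomposition* of a convex body $E$ is a pair $u_1,u_2\in\mathrm{BV}(\mathbb R^N)$ with $u_1+u_2=\chi_E$. Its relative costs are

$$r_1=\frac{F_{\boldsymbol\lambda}(u_1)}{F_{\boldsymbol\lambda}(\chi_E)},\qquad r_2=\frac{F_{\boldsymbol\mu}(u_2)}{F_{\boldsymbol\mu}(\chi_E)}.$$

### 3.1. Indivisible objects.

**Definition 3.1.** *A convex body $E$ is indivisible if $F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}(\chi_E)=\min\{F_{\boldsymbol\lambda}(\chi_E),F_{\boldsymbol\mu}(\chi_E)\}$ for all positive weights.*

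**Lemma 3.1.** *The following are equivalent:*

*(i) $E$ is indivisible;*

*(ii) $r_1+r_2\ge1$ for all weights and all decompositions;*

*(iii) $\Phi(u_1)/\Phi(\chi_E)+\Psi(u_2)/\Psi(\chi_E)\ge1$ for all decompositions.*

*Proof.* Clearly (ii) implies (i). For the converse, rescale the weights so that $F_{\boldsymbol\lambda}(\chi_E)=F_{\boldsymbol\mu}(\chi_E)=1$. Letting $\boldsymbol\lambda\to(1,0)$ and $\boldsymbol\mu\to(0,1)$ in (ii) gives (iii).

Assume (iii). Each $r_i$ is at least the smaller of the relative costs of $u_i$ for $\Phi$ and for $\Psi$. If the smaller one comes from the same functional for $i=1$ and $i=2$, then (ii) follows from the triangle inequality. Otherwise it follows from (iii). □

If $E$ is indivisible and $F_{\boldsymbol\lambda}(\chi_E)<F_{\boldsymbol\mu}(\chi_E)$, then (ii) gives

$$F_{\boldsymbol\lambda}(u_1)+F_{\boldsymbol\mu}(u_2)\ge F_{\boldsymbol\lambda}(\chi_E)+\big(F_{\boldsymbol\mu}(\chi_E)-F_{\boldsymbol\lambda}(\chi_E)\big)r_2. \tag{3.1}$$

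Thus $(\chi_E,0)$ is the only optimal decomposition.

### 3.2. Reduction to cuts.

Let $\tau(s)=\min\{\max\{s,0\},1\}$. Truncation does not increase the variation of a function on a line. Neither does the multiplication of a nonnegative integrable function by the characteristic function of an interval. As $E$ is convex, every Crofton functional satisfies

$$F(\tau(u)\chi_E)\le F(u),\qquad u\in\mathrm{BV}(\mathbb R^N). \tag{3.2}$$

Moreover, $(\tau(u_1)\chi_E,\tau(u_2)\chi_E)$ is a decomposition whenever $(u_1,u_2)$ is one. We may therefore always assume that $0\le u_i\le\chi_E$.

**Proposition 3.1 (Optimal cuts).** *For every convex body $E$,*

$$F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}(\chi_E)=\min_{S\subset E}\ F_{\boldsymbol\lambda}(\chi_{E\setminus S})+F_{\boldsymbol\mu}(\chi_S).$$

*Proof.* By (3.2), compactness and lower semicontinuity, there is an optimal decomposition with $0\le u_i\le\chi_E$. We threshold it as in [10]. With $S_s=\{u_2>s\}$, the coarea formula shows that its cost is

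$$\int_0^1\big(F_{\boldsymbol\lambda}(\chi_{E\setminus S_s})+F_{\boldsymbol\mu}(\chi_{S_s})\big)\,ds.$$

Hence almost every $S_s$ is optimal. □

### 3.3. Bounded domains.

The model of [7] is posed in $Q=(0,T)\times\Omega$, and variation on $\partial Q$ is not counted. We write $F_{\boldsymbol\lambda}(u;U)$ for the cost in a Borel set $U$, and $P_{\boldsymbol\lambda}(S;U)=F_{\boldsymbol\lambda}(\chi_S;U)$. The balls $B_r$ below are open and concentric.

**Proposition 3.2 (Localization).** *There is $M\ge2$, depending only on $d$, $\lambda_1/\lambda_2$ and $\mu_1/\mu_2$, with the following property. Let $E\subset B_\rho$ be a convex body and let $B=B_{M\rho}$. If $\chi_E=u_1+u_2$ with $u_i\in\mathrm{BV}(B)$, there is a decomposition $(v_1,v_2)$ in $\mathbb R^N$, supported in $E$, such that*

$$F_{\boldsymbol\lambda}(v_1)\le F_{\boldsymbol\lambda}(u_1;B),\qquad F_{\boldsymbol\mu}(v_2)\le F_{\boldsymbol\mu}(u_2;B).$$

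*In particular, $F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}(\chi_E)$ has the same value in $\mathbb R^N$ and in any $Q\supset B$.*

*Proof.* We first show that, for all large $M$,

$$P_{\boldsymbol\lambda}(S\cap E)\le P_{\boldsymbol\lambda}(S;B)\quad\text{if } S\subset B \text{ has finite perimeter and } |S|\le\tfrac34|B|. \tag{3.3}$$

This is the usual truncation argument for sets of finite perimeter. Normalize $\boldsymbol\lambda$ so that $P\le P_{\boldsymbol\lambda}\le\gamma P$, where $\gamma$ depends only on $\lambda_1/\lambda_2$. By (3.2), it suffices to find $r\in[\rho,M\rho)$ with $P_{\boldsymbol\lambda}(S\cap B_r)\le P_{\boldsymbol\lambda}(S;B)$. Suppose that there is none, and put $m(r)=|S\setminus B_r|$.

We have $P_{\boldsymbol\lambda}(S\cap B_\rho)\le P_{\boldsymbol\lambda}(S;B_\rho)+\gamma P(B_\rho)$. Therefore $P(S;B\setminus B_\rho)<\gamma P(B_\rho)$, and so

$$P(S\setminus B_\rho;B)\le(1+\gamma)P(B_\rho).$$

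For almost every $r$, the same argument applies with $|m'(r)|=\mathcal H^{N-1}(S\cap\partial B_r)$ in place of $P(B_\rho)$. It gives $m'(r)<0$ and

$$P(S\setminus B_r;B)\le(1+\gamma)|m'(r)|.$$

The relative isoperimetric inequality in $B$ now yields $m(\rho)\le C\rho^N$ and $m^{1-1/N}\le C|m'|$, with $C=C(N,\gamma)$. Since $m>0$ on $[\rho,M\rho)$, integration gives $(M-1)\rho\le NC\,m(\rho)^{1/N}$. This is impossible for large $M$, which proves (3.3). The same holds for $\boldsymbol\mu$.

Now transfer a constant from $u_2$ to $u_1$ so that $0$ is a median of $u_2$ in $B$. For $0<s<1$, both $\{u_2>s\}$ and $\{u_1>s\}\subset E\cup\{u_2<0\}$ have measure at most $\frac34|B|$. Set $v_i=\tau(u_i)\chi_E$, so that $\{v_i>s\}=\{u_i>s\}\cap E$. The two inequalities follow from (3.3) and the coarea formula. For the last assertion, note that functions supported in $E$ have the same cost in $Q$ and in $\mathbb R^N$. □

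## 4. Sharp bounds for convex objects.

### 4.1. The case of two directions.

Let $K\subset\mathbb R^n$ be a convex body and let $e_1,e_2$ be independent unit vectors. Denote by $H$ their span and by $D$ the orthogonal projection of $K$ onto $H^\perp$. For $y\in D$, put

$$K_y=K\cap(y+H),\qquad w_i(y)=|\pi_{e_i}K_y|,\qquad W_i=\int_Dw_i\,dy=\tfrac12V_{e_i}(\chi_K).$$

The lengths $w_1,w_2$ are concave functions on $D$, by convexity of $K$. When $n=2$, the set $D$ is a point.

**Lemma 4.1.** *For all $a,b>0$,*

$$\inf_{u_1+u_2=\chi_K}aV_{e_1}(u_1)+bV_{e_2}(u_2)=2\int_D\min\{aw_1,bw_2\}\,dy. \tag{4.1}$$

*Proof.* For a smooth function $0\le\eta\le1$ on $H^\perp$, the pair $u_1=\eta(y)\chi_K$, $u_2=(1-\eta(y))\chi_K$ costs $2\int_D(a\eta w_1+b(1-\eta)w_2)\,dy$. Letting $\eta$ approximate the characteristic function of $\{aw_1\le bw_2\}$ gives the inequality $\le$.

Conversely, let $u_1+u_2=\chi_K$. Let $K'\subset\operatorname{int}K$ be a homothetic copy of $K$ with ratio $\theta<1$, and use primes for the associated quantities. Mollification gives smooth functions $\tilde u_i$ that tend to zero at infinity, with $V_{e_i}(\tilde u_i)\le V_{e_i}(u_i)$ and $\tilde u_1+\tilde u_2=1$ on $K'$.

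Fix $y\in\operatorname{int}D'$, and let $\nu$ be the measure given by Theorem 2.1 on $K'_y$. On each line parallel to $e_i$, the variation of $\tilde u_i$ is at least twice the maximum of $|\tilde u_i|$. Since $\nu$ has uniform projections,

$$\int_{y+H}|\partial_{e_i}\tilde u_i|\ \ge\ 2w_i'(y)\int|\tilde u_i|\,d\nu .$$

As $|\tilde u_1|+|\tilde u_2|\ge1$ on $K'_y$, we obtain

$$a\int_{y+H}|\partial_{e_1}\tilde u_1|+b\int_{y+H}|\partial_{e_2}\tilde u_2|\ \ge\ 2\min\{aw_1'(y),bw_2'(y)\}.$$

Integration in $y$ bounds the cost from below by $\theta^{n-1}$ times the right-hand side of (4.1). We let $\theta\to1$. □

**Lemma 4.2.** *For all $a,b>0$,*

$$\int_D\min\Big\{a\frac{w_1}{W_1},\,b\frac{w_2}{W_2}\Big\}\,dy\ \ge\ \frac{ab}{a+b}. \tag{4.2}$$

*Proof.* This is clear for $n=2$. For $n\ge3$, set

$$G(s_1,s_2)=\big|\{y\in D:\ w_1(y)\ge W_1|s_1|,\ w_2(y)\ge W_2|s_2|\}\big|.$$

The set of triples $(y,s_1,s_2)$ that satisfy these constraints is a convex body. Hence $G$ is even and, by the Brunn–Minkowski inequality, log-concave. Let $\|\cdot\|$ be the norm of Theorem 2.2 (a). The layer cake formula gives $\|(1,0)\|=\|(0,1)\|=1$, and shows that the left-hand side of (4.2) equals $\|(1/a,1/b)\|^{-1}$. We conclude with the triangle inequality. □

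### 4.2. The main estimate.

**Theorem 4.1 (Cost of tearing).** *Let $K\subset\mathbb R^n$ be a convex body, let $F_1,F_2$ be Crofton functionals, and let $\chi_K=u_1+u_2$ with $u_i\in\mathrm{BV}(\mathbb R^n)$. Set $r_i=F_i(u_i)/F_i(\chi_K)$. Then*

$$\sqrt{r_1}+\sqrt{r_2}\ge1. \tag{4.3}$$

*If $n\le2$, or if $K$ is an ellipsoid, then*

$$r_1+r_2\ge1. \tag{4.4}$$

*Proof.* By (2.1), we may assume that $F_i=V_{e_i}$ for unit vectors $e_1,e_2$. If they are parallel, (4.4) is the triangle inequality, and it implies (4.3). Otherwise, Lemma 4.1 with the weights $a/(2W_1)$ and $b/(2W_2)$ gives

$$ar_1+br_2\ \ge\ \int_D\min\Big\{a\frac{w_1}{W_1},\,b\frac{w_2}{W_2}\Big\}\,dy .$$

If $n=2$, we have $w_1/W_1=w_2/W_2$ trivially. The same is true for an ellipsoid, whose parallel sections are homothetic. In both cases the choice $a=b=1$ gives (4.4).

In general, Lemma 4.2 gives $ar_1+br_2\ge ab/(a+b)$. If $r_1,r_2>0$, the choice $a=r_1^{-1/2}$, $b=r_2^{-1/2}$ gives (4.3). If one of them vanishes, we let the corresponding weight tend to infinity. □

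**Corollary 4.1.** *Inequality (1.3) holds for every convex body $E\subset\mathbb R^{1+d}$ and all positive weights. If $d=1$, or if $E$ is an ellipsoid, then $E$ is indivisible.*

*Proof.* The upper bound comes from the two trivial decompositions. By (4.3) and the Cauchy–Schwarz inequality,

$$1\le\big(F_{\boldsymbol\lambda}(u_1)+F_{\boldsymbol\mu}(u_2)\big)\Big(\frac1{F_{\boldsymbol\lambda}(\chi_E)}+\frac1{F_{\boldsymbol\mu}(\chi_E)}\Big).$$

The last assertion follows from (4.4) and Lemma 3.1. □

**Remark 4.1.** *More components of the form (1.1) do not help. Given $\chi_E=\sum_iu_i$, group the $u_i$ according to whether their relative cost is smaller for $\Phi$ or for $\Psi$, and apply (4.3) to the two sums. The relative costs of the $u_i$ then add up to at least $1/2$.*

*For general Crofton functionals, the number two is essential in (4.4). On a triangle $K$ with barycentric coordinates $\beta_i$, the functions $(\frac23-\beta_i)\chi_K$ sum to $\chi_K$. Each has relative cost $5/18$ in the direction of the side $\{\beta_i=0\}$, so the total is $5/6$. This reflects the absence of a measure as in Theorem 2.1 for three directions [11].*

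**Remark 4.2.** *Suppose that $K$ is covered by cylinders with Borel bases, each parallel to $e_1$ or to $e_2$. Theorem 2.1 on each section, followed by (4.2), shows that their relative base volumes sum to at least $1/2$. For two directions, this replaces the bound $1/n$ of [8] by Bang's value $1/2$ in every dimension.*

### 4.3. Sharpness.

Flattening an object in one spatial direction reduces the model to Lemma 4.1. For $u\in\mathrm{BV}(\mathbb R^N)$ and $a,b>0$, set

$$u^\varepsilon(t,x)=u(t,x_1/\varepsilon,x_2,\dots,x_d),\qquad\boldsymbol\lambda^\varepsilon=(a,1),\qquad\boldsymbol\mu^\varepsilon=(\varepsilon,b/\varepsilon).$$

Flattening preserves the variation $V_{x_1}$ along the $x_1$ axis and multiplies the variations along the other axes by $\varepsilon$. Therefore, as $\varepsilon\to0$,

$$F_{\boldsymbol\lambda^\varepsilon}(u^\varepsilon)\to aV_{x_1}(u),\qquad F_{\boldsymbol\mu^\varepsilon}(u^\varepsilon)\to bV_t(u). \tag{4.5}$$

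**Theorem 4.2 (Sharpness).** *Let $d\ge2$ and $a,b>0$. There are convex bodies $E_\varepsilon$ such that*

$$F_{\boldsymbol\lambda^\varepsilon}(\chi_{E_\varepsilon})\to a,\qquad F_{\boldsymbol\mu^\varepsilon}(\chi_{E_\varepsilon})\to b,\qquad F_{\boldsymbol\lambda^\varepsilon}\#F_{\boldsymbol\mu^\varepsilon}(\chi_{E_\varepsilon})\to\frac{ab}{a+b}.$$

*Proof.* Let

$$K=\{(t,x_1,x_2):\ 0\le x_1\le x_2,\ 0\le t\le1-x_2\}\times[0,1]^{d-2},$$

and define $E_\varepsilon$ by $\chi_{E_\varepsilon}=(\chi_K)^\varepsilon$. We have $V_{x_1}(\chi_K)=V_t(\chi_K)=1$, which gives the first two limits.

Cut $K$ at $x_2=s$. The part $\{x_2\ge s\}$ has $V_{x_1}=(1-s)^2$, and the other part has $V_t=s^2$. For $s=a/(a+b)$, the cost of the flattened cut tends by (4.5) to $a(1-s)^2+bs^2=ab/(a+b)$. The matching lower bound is (1.3). □

## 5. Objects that are kept whole.

### 5.1. Uniform motion.

Let $A\subset\mathbb R^d$ be a convex body moving with velocity $c\in\mathbb R^d$ during a time $L$:

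$$E=\{(t,x):\ 0\le t\le L,\ x-tc\in A\}.$$

On $\mathbb R^d$ we consider the Crofton functional $f_{\boldsymbol\lambda}(v)=\lambda_1\mathrm{TV}(v)+\lambda_2V_c(v)$, and we write $f_{\boldsymbol\lambda}(A)$ for $f_{\boldsymbol\lambda}(\chi_A)$. Since $\Phi(\chi_E)=LP(A)$ and $\Psi(\chi_E)=2|A+[0,L]c|$,

$$F_{\boldsymbol\lambda}(\chi_E)=Lf_{\boldsymbol\lambda}(A)+2\lambda_2|A|. \tag{5.1}$$

The last term accounts for the appearance and the disappearance of the object.

**Theorem 5.1 (Speed selection).** *(a) Assume that $d\le2$ or that $A$ is an ellipsoid. If $f_{\boldsymbol\lambda}(A)\le f_{\boldsymbol\mu}(A)$, then*

$$Lf_{\boldsymbol\lambda}(A)\le F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}(\chi_E)\le Lf_{\boldsymbol\lambda}(A)+2\lambda_2|A|.$$

*If $f_{\boldsymbol\lambda}(A)<f_{\boldsymbol\mu}(A)$, every optimal decomposition satisfies, for all $L$,*

$$F_{\boldsymbol\mu}(u_2)\le\frac{2\lambda_2|A|\,f_{\boldsymbol\mu}(A)}{f_{\boldsymbol\mu}(A)-f_{\boldsymbol\lambda}(A)}. \tag{5.2}$$

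*The same holds with the two components exchanged.*

*(b) If $d\ge3$ and $\delta>0$, there are $A$, $c$ and weights such that, for all large $L$,*

$$F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}(\chi_E)\le\big(\tfrac12+\delta\big)\min\{F_{\boldsymbol\lambda}(\chi_E),F_{\boldsymbol\mu}(\chi_E)\}.$$

*Proof.* (a) For $u\in\mathrm{BV}(\mathbb R^N)$, let $\bar u(x)=\int_{\mathbb R}u(t,x+tc)\,dt$. Then $\mathrm{TV}(\bar u)\le\Phi(u)$. Moreover, for $\varphi\in\mathcal C_c^1(\mathbb R^d)$,

$$\int\bar u\;c\cdot\nabla\varphi\,dx=-\iint u(t,x)\,\partial_t[\varphi(x-tc)]\,dx\,dt\le\|\varphi\|_\infty\Psi(u).$$

Hence $V_c(\bar u)\le\Psi(u)$, and $f_{\boldsymbol\lambda}(\bar u)\le F_{\boldsymbol\lambda}(u)$.

If $u_1+u_2=\chi_E$, then $\bar u_1+\bar u_2=L\chi_A$. Applying (4.4) in $\mathbb R^d$, we get

$$\frac{F_{\boldsymbol\lambda}(u_1)}{f_{\boldsymbol\lambda}(A)}+\frac{F_{\boldsymbol\mu}(u_2)}{f_{\boldsymbol\mu}(A)}\ge L,$$

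that is,

$$F_{\boldsymbol\lambda}(u_1)+F_{\boldsymbol\mu}(u_2)\ge Lf_{\boldsymbol\lambda}(A)+\Big(1-\frac{f_{\boldsymbol\lambda}(A)}{f_{\boldsymbol\mu}(A)}\Big)F_{\boldsymbol\mu}(u_2).$$

Both claims follow by comparison with (5.1).

(b) Repeat the construction of Theorem 4.2 in $\mathbb R^d$, with $a=b=1$ and with $x_3$ in the role of $t$. Let $c$ be the unit vector of the $x_3$ axis. Then (4.5) holds for $f_{\boldsymbol\lambda^\varepsilon}$ and $f_{\boldsymbol\mu^\varepsilon}$. For small $\varepsilon$ we obtain a convex body $A$ and a cut $\chi_A=v_1+v_2$ with

$$f_{\boldsymbol\lambda}(v_1)+f_{\boldsymbol\mu}(v_2)<\big(\tfrac12+\delta\big)\min\{f_{\boldsymbol\lambda}(A),f_{\boldsymbol\mu}(A)\}.$$

The decomposition $u_i=v_i(x-tc)\chi_{[0,L]}(t)$ costs at most $L(f_{\boldsymbol\lambda}(v_1)+f_{\boldsymbol\mu}(v_2))+2(\lambda_2+\mu_2)|A|$. We conclude with (5.1). □

When $d=2$, we have $f_{\boldsymbol\lambda}(A)=\lambda_1P(A)+2\lambda_2|c|\,w(A)$. If $\lambda_1>\mu_1$ and $\lambda_2<\mu_2$, the condition $f_{\boldsymbol\lambda}(A)<f_{\boldsymbol\mu}(A)$ reads $|c|>c^*$, with $c^*$ given by (1.4).

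### 5.2. Static objects.

The remainder allowed by (5.2) does occur, even without motion. Recall that $A$ is *calibrable* if $P(S)/|S|\ge P(A)/|A|$ for every $S\subset A$ of positive measure, see [5].

**Proposition 5.1.** *Let $A\subset\mathbb R^d$ be a convex body. Then $E=[0,L]\times A$ is indivisible if and only if $A$ is calibrable.*

*Proof.* We use Lemma 3.1 (iii), with $\Phi(\chi_E)=LP(A)$ and $\Psi(\chi_E)=2|A|$. By (3.2) we may assume that $0\le u_i\le\chi_E$.

If $A$ is calibrable, the coarea formula in each frame gives $\Phi(u_1)\ge\frac{P(A)}{|A|}\int u_1$. Moreover $\Psi(u_2)\ge\frac2L\int u_2$. The two relative costs therefore sum to at least $\int(u_1+u_2)/|E|=1$.

Conversely, for $S\subset A$, the decomposition with $u_1=\chi_{[0,L]\times S}$ has relative costs $P(S)/P(A)$ and $1-|S|/|A|$. Their sum is less than $1$ if $S$ violates calibrability. □

Thus a static disc is never torn. A static square is torn for suitable weights, since removing small corners lowers the ratio of perimeter to area.

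### 5.3. Rigidity of ellipsoids.

**Theorem 5.2 (Rigidity).** *Let $d\ge2$ and let $K\subset\mathbb R^{1+d}$ be a convex body. All images of $K$ under invertible affine maps are indivisible if and only if $K$ is an ellipsoid.*

*Proof.* Sufficiency follows from Corollary 4.1. We prove necessity in two steps.

**Step 1: parallel sections have proportional widths.** Let $e_1,e_2$ be independent unit vectors. Choose an invertible linear map $\Lambda$ that sends them to the unit vectors of the $x_1$ axis and the $t$ axis. We have $V_{\Lambda e}(u\circ\Lambda^{-1})=|\det\Lambda|\,V_e(u)$. The flattened copies of $\Lambda K$ are indivisible, so (4.5) gives

$$aV_{e_1}(u_1)+bV_{e_2}(u_2)\ge2\min\{aW_1,bW_2\}$$

for every decomposition of $K$. Take $a=1/W_1$ and $b=1/W_2$. Lemma 4.1 yields $\int_D\min\{w_1/W_1,w_2/W_2\}\,dy\ge1$. Both functions have integral $1$ and are continuous in $\operatorname{int}D$, so they coincide there.

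Put $h(\xi)=\frac12V_\xi(\chi_K)$, which is a norm. Let $H$ be any plane through the origin and let $J$ be a rotation by a right angle in $H$. We have shown that for each $y\in\operatorname{int}D$ there is a constant $k>0$ such that

$$\max_{p,q\in K_y}(p-q)\cdot J\xi=k\,h(\xi)\qquad\text{for all }\xi\in H. \tag{5.3}$$

**Step 2: shadow boundaries are flat.** Characterizations of the ellipsoid by the widths of parallel sections go back to Aitchison [1]. We give a direct argument that needs no regularity.

Let $e$ be a unit vector at which $h$ is differentiable, and set

$$\zeta=\nabla h(e),\qquad C=\pi_eK,\qquad \Sigma=\{p\in K:\ \pi_ep\in\partial C\}.$$

Take $p,q\in\Sigma$ such that the midpoint of $\pi_ep$ and $\pi_eq$ is interior to $C$. Let $H$ be spanned by $e$ and $p-q$. The section $K_y$ through $p$ and $q$ has $y\in\operatorname{int}D$, and its projection along $e$ is the chord $[\pi_ep,\pi_eq]$.

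Orient $J$ so that $(p-q)\cdot Je>0$. By (5.3), the function $\xi\mapsto k\,h(\xi)-(p-q)\cdot J\xi$ is nonnegative on $H$ and vanishes at $e$. Its derivative at $e$ in the direction $p-q$ is therefore zero, which means that

$$\zeta\cdot p=\zeta\cdot q. \tag{5.4}$$

Given $z\in\partial C$, choose $q\in\Sigma$ above the other end of a chord from $z$ through an interior point of $C$. Then (5.4) holds for every $p\in\Sigma$ with $\pi_ep$ close to $z$. Hence $\zeta\cdot p$ is a locally constant function of $\pi_ep\in\partial C$. Since $\dim C=d\ge2$, the boundary $\partial C$ is connected, and $\Sigma$ lies in a hyperplane $\Pi$ orthogonal to $\zeta$.

This hyperplane is not parallel to $e$, because $\zeta\cdot e=h(e)>0$. The convex set $\pi_e(K\cap\Pi)$ contains $\partial C$, so it equals $C$. In other words, the projection onto $\Pi$ along $e$ maps $K$ into $K$.

The directions at which $h$ is differentiable are dense, the vectors $\zeta$ are bounded, and $\zeta\cdot e$ is bounded away from zero. By compactness, such a projection exists for every direction. Theorem 2.2 (b) shows that $K$ is an ellipsoid. □

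### 5.4. Several objects and noisy data.

We finally return to the reconstruction problem in $Q=(0,T)\times\Omega$, with $\Omega$ bounded, connected and smooth. Let $E_1,\dots,E_m$ be indivisible convex bodies with $F_{\boldsymbol\lambda}(\chi_{E_j})\ne F_{\boldsymbol\mu}(\chi_{E_j})$. Assume that $E_j\subset B(z_j,\rho_j)$ and that the balls $B_j=B(z_j,M\rho_j)$ are disjoint and contained in $Q$, with $M$ as in Proposition 3.2. For nonzero intensities $\beta_j$, set

$$u^\dagger=\sum_j\beta_j\chi_{E_j},\qquad v^\dagger=\sum_{j:\ F_{\boldsymbol\mu}(\chi_{E_j})<F_{\boldsymbol\lambda}(\chi_{E_j})}\beta_j\chi_{E_j}.$$

**Corollary 5.1 (Exact sorting).** *(a) Up to an additive constant, $v^\dagger$ is the only minimizer of $F_{\boldsymbol\lambda}(u^\dagger-v;Q)+F_{\boldsymbol\mu}(v;Q)$ in $\mathrm{BV}(Q)$.*

*(b) Let $1\le q<\infty$, $\alpha_k\downarrow0$ and $\|g_k-u^\dagger\|^q_{\mathrm L^q(Q)}/\alpha_k\to0$. If $(u_k,v_k)$ minimizes*

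$$\tfrac1q\|u-g_k\|^q_{\mathrm L^q(Q)}+\alpha_k\big(F_{\boldsymbol\lambda}(u-v;Q)+F_{\boldsymbol\mu}(v;Q)\big),$$

*then $u_k\to u^\dagger$ in $\mathrm L^q(Q)$ and, up to additive constants, $v_k\to v^\dagger$ in $\mathrm L^1(Q)$.*

*Proof.* (a) By Proposition 3.2 and Lemma 3.1 (ii), the relative costs in $B_j$ of the two components, divided by $|\beta_j|$, sum to at least $1$. As in (3.1), the cost in $B_j$ is then at least $|\beta_j|\min\{F_{\boldsymbol\lambda}(\chi_{E_j}),F_{\boldsymbol\mu}(\chi_{E_j})\}$. Equality forces the more expensive component to be constant in $B_j$.

The function $v^\dagger$ attains all these bounds and has no cost outside the balls. Any minimizer $v$ must do the same. Hence $D(v-v^\dagger)=0$ in $Q$.

(b) Comparison with $(u^\dagger,v^\dagger)$ shows that $u_k\to u^\dagger$. It also shows that the upper limit of the regularizing terms is at most the minimum in (a). After subtracting mean values, $(v_k)$ is bounded in $\mathrm{BV}(Q)$. By lower semicontinuity, each of its $\mathrm L^1$ limit points is a minimizer in (a). □

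## 6. Conclusion.

For constant weights, we have found the largest gain that the infimal convolution can obtain by tearing a convex object. There is none in one space dimension, and it is a factor two in all higher dimensions. A planar convex shape in uniform motion is sorted by the threshold (1.4), up to a remainder of bounded cost. For three-dimensional shapes, which is the setting of dynamic tomography, this rule remains true for ellipsoids but fails in general.

Some questions are left open. For $d\ge2$ we have characterized indivisibility for static objects and for whole affine classes, but we have no explicit geometric criterion for an arbitrary convex body in a fixed position. We have also not treated accelerated motion or the time dependent weights of [7].

## REFERENCES

[1] P. W. Aitchison, *A characterisation of the ellipsoid*, J. Austral. Math. Soc., 11 (1970), pp. 385–394.

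[2] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] K. Ball, *Logarithmically concave functions and sections of convex sets in $\mathbb R^n$*, Studia Math., 88 (1988), pp. 69–84.

[4] T. Bang, *A solution of the "plank problem"*, Proc. Amer. Math. Soc., 2 (1951), pp. 990–993.

[5] G. Bellettini, V. Caselles, and M. Novaga, *The total variation flow in $\mathbb R^N$*, J. Differential Equations, 184 (2002), pp. 475–525.

[6] M. Benning, C.-B. Schönlieb, T. Valkonen, and V. Vlačić, *Explorations on anisotropic regularisation of dynamic inverse problems by bilevel optimisation*, arXiv:1602.01278, (2016).

[7] M. Bergounioux and E. Papoutsellis, *An anisotropic inf-convolution BV type model for dynamic reconstruction*, SIAM J. Imaging Sci., 11 (2018), pp. 129–163.

[8] K. Bezdek and A. E. Litvak, *Covering convex bodies by cylinders and lattice points by flats*, J. Geom. Anal., 19 (2009), pp. 233–243.

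[9] A. Chambolle and P.-L. Lions, *Image recovery via total variation minimization and related problems*, Numer. Math., 76 (1997), pp. 167–188.

[10] T. F. Chan, S. Esedoḡlu, and M. Nikolova, *Algorithms for finding global minimizers of image segmentation and denoising models*, SIAM J. Appl. Math., 66 (2006), pp. 1632–1648.

[11] R. J. Gardner, *Relative width measures and the plank problem*, Pacific J. Math., 135 (1988), pp. 299–312.

[12] M. Holler and K. Kunisch, *On infimal convolution of TV-type functionals and applications to video and image reconstruction*, SIAM J. Imaging Sci., 7 (2014), pp. 2258–2300.

[13] A. Marchaud, *Un théorème sur les corps convexes*, Ann. Sci. École Norm. Sup. (3), 76 (1959), pp. 283–304.

[14] M. Schloegl, M. Holler, A. Schwarzl, K. Bredies, and R. Stollberger, *Infimal convolution of total generalized variation functionals for dynamic MRI*, Magn. Reson. Med., 78 (2017), pp. 142–155.

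[15] V. Soltan, *Characteristic properties of ellipsoids and convex quadrics*, Aequationes Math., 93 (2019), pp. 371–413.
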